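\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathscr{V}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\vect}{vec}

\begin{document}
\title{A Short Proof of the Error Bound for the Regularized\\ Additive Matrix Autoregressive Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The additive matrix autoregression describes a matrix-valued time series through one transition matrix for its rows and one for its columns. Ghosh, Roy and Chakraborty stated a finite sample error bound for the case where both matrices are low-rank plus sparse. We give a short proof that uses no subspace decomposition, cone condition or cross spectral density. It also establishes the curvature of the loss, which the original theorem asserts but its proof does not address. Read literally, that theorem is false, since a multiple of the identity can be moved from one transition matrix to the other. We prove the stated rate after fixing one trace, imposing the spikiness bound on the estimator, and requiring a nondegenerate sample whose length is of the order of the sum of the dimensions. Examples show why conditions of these kinds are needed. For square data matrices, our sampling error is smaller than the stated one by a factor of the dimension.
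\end{abstract}

\section{Introduction}\label{intro}

Finite sample theory for penalized vector autoregressions covers both sparse \cite{BM} and low-rank plus sparse \cite{BLM} transition matrices. For matrix-valued data, the bilinear model of \cite{CXY} has recently received a general regularized treatment \cite{XSKM}, and an additive alternative is studied in \cite{Zhang}. Ghosh, Roy and Chakraborty \cite{GRC} place a low-rank plus sparse structure on the additive model. Their main result, \cite[Theorem 3.1]{GRC}, bounds the error of penalized least squares. Its proof adapts \cite{ANW,NRWY}, and the tensor extension \cite{GCR} follows the same plan. We know of no other proof. This route has three drawbacks.

\begin{enumerate}
\item[(a)] It has many stages. Each of four errors is split along a pair of subspaces, the pieces are confined to two cones, and they are recombined through compatibility constants. The noise is then handled by a deviation inequality imported from \cite{BM}.
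\item[(b)] The theorem asserts restricted strong convexity, but no argument is given for it. Without a normalization of the parameters, both this assertion and the error bound can fail.
\item[(c)] The proof uses an entrywise bound on the estimated low-rank matrices that the estimator is not required to satisfy. It also treats sums of $Td_2$ and $Td_1$ terms as sums of $T$ terms, where $T$ is the number of $d_1\times d_2$ observations.
\end{enumerate}

In this paper we replace the subspaces and cones by one norm inequality, which is proved by flipping signs for the $\ell_1$ norm and by reflections for the nuclear norm. The deterministic bound then takes a single chain of inequalities. For the curvature, we observe that each entry of the model involves only one row and one column of the previous observation. It is therefore enough to control sample covariance matrices of size $d_1+d_2-1$. The same elementary covariance estimate controls the noise. The only result we quote is the standard lemma on nets of the sphere.

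Because of (b), the literal statement cannot be proved. Theorem \ref{main}(i) gives the implication that the proof in \cite{GRC} aims at, with the curvature assumed. Theorem \ref{main}(ii) proves the curvature, and Corollary \ref{cor} gives the stated rate with dimension-free constants for all $d_1,d_2$.

Section \ref{model} sets up the model and the estimator, and Section \ref{theo} states the results. Section \ref{eval} contains the counterexamples, and Section \ref{disc} compares the argument with earlier work. The proofs are in the Appendix.

\section{Regularized Additive Matrix Autoregressive Model}\label{model}

\subsection{Background}
Let $d_1,d_2\ge2$. The observations $Y_0,\dots,Y_T\in\mathbb{R}^{d_1\times d_2}$ satisfy
\begin{equation}\label{eq:model}
Y_t=(L_1+S_1)Y_{t-1}+Y_{t-1}(L_2+S_2)^\top+E_t,\qquad t=1,\dots,T.
\end{equation}
Here $L_i,S_i\in\mathbb{R}^{d_i\times d_i}$. The rank of $L_i$ is at most $R_i$, where $R_i\ge1$, and $S_i$ has at most $s_i$ non-zero entries. For every real $c$, equation \eqref{eq:model} is unchanged by the shift
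\begin{equation}\label{eq:shift}
(S_1,S_2)\longmapsto(S_1+cI,\;S_2-cI).
\end{equation}

\subsection{Estimation of the parameters}
The objective of \cite{GRC}, as a function of $(L_1,S_1,L_2,S_2)$, is
\begin{equation}\label{eq:obj}
\frac1{2T}\sum_{t=1}^T\norm{Y_t-(L_1+S_1)Y_{t-1}-Y_{t-1}(L_2+S_2)^\top}_F^2
+\sum_{i=1}^2\bigl(\lambda_{L_i}\norm{L_i}_*+\lambda_{S_i}\norm{S_i}_1\bigr).
\end{equation}
The norms $\norm\cdot_F$, $\norm\cdot_*$ and $\norm\cdot_{sp}$ are the Frobenius, nuclear and spectral norms, while $\norm\cdot_1$ and $\norm\cdot_\infty$ are entrywise. We let $(\hat L_1,\hat S_1,\hat L_2,\hat S_2)$ be any minimizer of \eqref{eq:obj} over $\Theta$, which is one of the convex sets
\[
\Theta_{\rm box}=\{\norm{L_i}_\infty\le\alpha_i/d_i,\ i=1,2\},\qquad
\Theta_{\tr}=\Theta_{\rm box}\cap\{\tr(L_2+S_2)=\tau\}.
\]
The first set is the spikiness constraint of \cite{ANW,BLM}, which the proof in \cite{GRC} uses tacitly. The second also removes the ambiguity \eqref{eq:shift}, by prescribing a value $\tau$ such as $0$.

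\section{Theoretical Results}\label{theo}

Let $X$ range over the four components $L_1,S_1,L_2,S_2$, and put $\Delta_X=\hat X-X$. The quantity to be bounded is
\[
e^2=\sum_X\norm{\Delta_X}_F^2 .
\]

\noindent\textbf{Additional notation:} Write $\Delta_i=\Delta_{L_i}+\Delta_{S_i}$, $d=\min(d_1,d_2)$, $n_1=d_2$ and $n_2=d_1$. With $\ip AB=\tr(A^\top B)$, the linear and quadratic parts of the loss are described by
\[
\D_1=\frac1T\sum_{t=1}^TE_tY_{t-1}^\top,\qquad
\D_2=\frac1T\sum_{t=1}^TE_t^\top Y_{t-1},\qquad
q(U,V)=\frac1T\sum_{t=1}^T\norm{UY_{t-1}+Y_{t-1}V^\top}_F^2 .
\]
The \emph{cross} at $(j,k)$ is the union of row $j$ and column $k$. Let $Z_{jk}$ be the $T\times(d_1+d_2-1)$ matrix whose $t$-th row lists the entries of $Y_{t-1}$ on this cross.

\medskip
Lemma \ref{norms} deals with the penalties and Lemma \ref{cross} with the loss. Lemma \ref{det} bounds $e^2$ for fixed data. Lemma \ref{conc} is the only probabilistic tool, and it leads to Theorem \ref{main}.

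\begin{lem}\label{norms}
Let $X,\Delta$ be square matrices of the same size. Suppose that $\norm\cdot=\norm\cdot_1$ and $X$ has at most $k$ non-zero entries, or that $\norm\cdot=\norm\cdot_*$ and $X$ has rank at most $k$. Then
\[
\norm\Delta+\norm X-\norm{X+\Delta}\le2\sqrt k\,\norm\Delta_F .
\]
\end{lem}

\begin{lem}\label{cross}
If $Z_{jk}^\top Z_{jk}/T\succeq\mu I$ for all $j,k$, then for all $U,V$,
\[
q(U,V)\ge\mu\bigl(d_2\norm U_F^2+d_1\norm V_F^2+2\tr U\,\tr V\bigr).
\]
\end{lem}

The next three assumptions are numbered as in \cite{GRC}.

\begin{assumption}\label{a1}
For a constant $\gamma>0$, we have $q(\Delta_1,\Delta_2)\ge\gamma\bigl(\norm{\Delta_1}_F^2+\norm{\Delta_2}_F^2\bigr)$.
\end{assumption}

\begin{assumption}\label{a2}
The true parameter lies in $\Theta$. In particular, $\norm{L_i}_\infty\le\alpha_i/d_i$ for $i=1,2$.
\end{assumption}

\begin{assumption}\label{a3}
For $i=1,2$, we have $\lambda_{L_i}\ge4\norm{\D_i}_{sp}$ and $\lambda_{S_i}\ge4\norm{\D_i}_\infty+4\gamma\alpha_i/d_i$.
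\end{assumption}

\begin{itemize}
\item Assumption \ref{a1} is the restricted strong convexity inequality, needed only at the estimation error. We verify it for all differences of points of $\Theta_{\tr}$, so we never have to locate the error in a cone.
\item Assumption \ref{a2} is a condition on the model. The other two will be shown to hold with high probability.
\end{itemize}

\begin{lem}\label{det}
Under Assumptions \ref{a1}--\ref{a3},
\[
e^2\le\frac{16\Lambda^2}{\gamma^2},\qquad\text{where}\quad
\Lambda^2=\sum_{i=1}^2\bigl(R_i\lambda_{L_i}^2+s_i\lambda_{S_i}^2\bigr).
\]
\end{lem}

We turn to Gaussian errors. For a random matrix $Z$, let $\V(Z)$ be the supremum of $\Var(u^\top Zv)$ over unit vectors $u,v$.

\begin{lem}\label{conc}
Let $Z$ be an $N\times m$ matrix with centered, jointly Gaussian entries and $\V(Z)\le M$. If $m\le x\le N$, then with probability at least $1-e^{-x}$,
\[
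\norm{Z^\top Z-\mathbb{E}Z^\top Z}_{sp}\le40M\sqrt{Nx}.
\]
\end{lem}

Stack $E_1^\top,\dots,E_T^\top$ vertically to form $\mathbf E_1$, and $E_1,\dots,E_T$ to form $\mathbf E_2$. Build $\mathbf Y_1,\mathbf Y_2$ in the same way from $Y_0,\dots,Y_{T-1}$. Then $\mathbf E_i$ and $\mathbf Y_i$ are $n_iT\times d_i$, and $T\D_i=\mathbf E_i^\top\mathbf Y_i$. Fix positive numbers $M_i$, and define $\kappa$, by
\[
M_i\ge\V(\mathbf E_i)+\V(\mathbf Y_i),\qquad
\kappa=\min_{0\le t<T}\lambda_{\min}\bigl(\Cov(\vect Y_t)\bigr).
\]
For a stationary causal solution with error covariance $\Sigma$, we have $\kappa\ge\lambda_{\min}(\Sigma)$.

In \cite{GRC}, the rows of $\mathbf E_i$ and of $\mathbf Y_i$ are assumed to form stationary sequences with spectral densities. Write $\mathscr M(f)$ for the essential supremum of the largest eigenvalue of a density $f$. Their constant $Q_i$ is the sum of the two values of $\mathscr M$ and a non-negative cross spectral term. If $(p_n)$ has density $f$ and $u,v$ are unit vectors, then
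\[
\Var\Bigl(\sum_nu_nv^\top p_n\Bigr)
=\int_{-\pi}^{\pi}\Bigl|\sum_nu_ne^{\mathrm in\theta}\Bigr|^2v^\top f(\theta)v\,d\theta\le2\pi\mathscr M(f).
\]
Hence \emph{$M_i=2\pi Q_i$ is admissible whenever $Q_i$ is defined}. The bound stated in \cite{GRC} is
\begin{equation}\label{eq:GRC}
e^2\lesssim\sum_{i=1}^2\Bigl\{Q_i^2\,\frac{s_i\log d_i+R_id_i}{T}+\frac{\gamma^2s_i\alpha_i^2}{d_i^2}\Bigr\},
\end{equation}
with unspecified constants and a failure probability that is a negative power of $d$.

\begin{thm}\label{main}
Let $\vect(E_t)$ be i.i.d.\ $N(0,\Sigma)$ with any covariance $\Sigma$, let $Y_0$ be centered Gaussian and independent of them, and let Assumption \ref{a2} hold. Fix $b>0$ and $\gamma>0$, put $K=b+5$, and choose
\begin{equation}\label{eq:tune}
\lambda_{L_i}=160M_i\sqrt{\frac{Kn_id_i}{T}},\qquad
\lambda_{S_i}=160M_i\sqrt{\frac{Kn_i\log d_i}{T}}+\frac{4\gamma\alpha_i}{d_i}.
\end{equation}
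Suppose that $n_iT\ge Kd_i$ for $i=1,2$. With probability at least $1-d^{-b}$, both of the following hold.
\begin{enumerate}
\item[(i)] Assumption \ref{a3} is satisfied, and whenever Assumption \ref{a1} is satisfied,
\begin{equation}\label{eq:bound}
e^2\le C\sum_{i=1}^2\Bigl\{\frac{n_iM_i^2}{\gamma^2}\,\frac{s_i\log d_i+R_id_i}{T}+\frac{s_i\alpha_i^2}{d_i^2}\Bigr\},
\end{equation}
where $C$ depends only on $b$.
\item[(ii)] Assumption \ref{a1}, and hence \eqref{eq:bound}, is satisfied if $\Theta=\Theta_{\tr}$ and
\begin{equation}\label{eq:T}
\gamma\le\frac{\kappa d}2,\qquad T\ge6400K\Bigl(\frac{M_1+M_2}{\kappa}\Bigr)^2(d_1+d_2).
\end{equation}
\end{enumerate}
\end{thm}

\begin{cor}\label{cor}
In the setting of Theorem \ref{main}, assume \eqref{eq:T} with $\gamma=\kappa d/2>0$. If $n_i>d_i^2$ for one index $i$, replace that $n_i$ by $1$ in \eqref{eq:tune}. With probability at least $1-d^{-b}$, the following hold.
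\begin{enumerate}
\item[(a)] For $\Theta=\Theta_{\tr}$, and with $C$ depending only on $b$,
\begin{equation}\label{eq:free}
e^2\le C\sum_{i=1}^2\Bigl\{\frac{M_i^2}{\kappa^2}\,\frac{s_i\log d_i+R_id_i}{T}+\frac{s_i\alpha_i^2}{d_i^2}\Bigr\}.
\end{equation}
\item[(b)] For $\Theta=\Theta_{\rm box}$, the same bound holds for the error relative to some shift \eqref{eq:shift} of the true parameter, provided that $s_i$ counts all diagonal positions as non-zero.
\end{enumerate}
\end{cor}

Take $M_i=2\pi Q_i$. Since $\gamma=\kappa d/2\ge\kappa$, inequality \eqref{eq:free} implies \eqref{eq:GRC} with constants that depend only on $b$ and $\kappa$. When $d_1=d_2$, the factor $n_i/\gamma^2$ in \eqref{eq:bound} equals $4/(\kappa^2d)$, which improves the sampling terms of \eqref{eq:GRC} by a factor of $d$. The change of tuning in the corollary concerns only very elongated data matrices. There the smaller block is tuned as in \cite{GRC}, and Assumption \ref{a3} is neither claimed nor needed for that block.

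\section{Evaluation of the Conditions}\label{eval}

This section explains each departure from the statement and tuning of \cite{GRC}. Unless noted otherwise, $\Sigma=I$ and the series is stationary.

\medskip\noindent\textit{The shift.}
Let $L_1=L_2=0$, $S_1=cI$ and $S_2=-cI$ with $c\ne0$. Then $Y_t=E_t$ and $s_i=d_i$, and all hypotheses of \cite[Theorem 3.1]{GRC} hold. Neither the law of the data nor the right side of \eqref{eq:GRC} depends on $c$. Yet $e^2\ge\norm{\hat S_1-cI}_F^2\to\infty$ as $c\to\infty$, so no estimator satisfies \eqref{eq:GRC}. Large $c$ is not essential: no estimator is consistent at both $c=1/4$ and $c=-1/4$, although for $\alpha_i=0$ the right side of \eqref{eq:GRC} tends to $0$ as $T\to\infty$. Moreover, the direction $(0,I,0,-I)$ is supported on the true supports, so it lies in the restricted set of \cite{GRC}. Since $q(I,-I)=0$, strong convexity on that set fails for every sample.

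\medskip\noindent\textit{The spikiness constraint.}
Suppose that $\hat L_1$ is not bounded entrywise and that $\lambda_{S_1}>\lambda_{L_1}$. Moving a non-zero $\hat S_1$ into $\hat L_1$ preserves the loss and lowers the penalty, because $\norm\cdot_*\le\norm\cdot_1$. Hence $\hat S_1=0$. For any $\alpha_1>0$ this happens for all large $T$, under \eqref{eq:tune} as well as under the tuning of \cite{GRC}. If $S_1=I/2$ and the other components vanish, then $e^2\ge d_1/4$. This contradicts \eqref{eq:GRC} for small $\alpha_1,\alpha_2$.

\medskip\noindent\textit{Sample size and nondegeneracy.}
If $Td_2<d_1$, some $v\ne0$ satisfies $v^\top Y_{t-1}=0$ for all $t\le T$. The same is true for every $T$ if a singular $\Sigma$ makes a row of $Y_t$ vanish. Then $q(uv^\top,0)=0$, and for $u\neq0$ in the column space of $L_1$ the direction $\Delta_{L_1}=uv^\top$ lies in the restricted set. So the curvature claim needs some condition on $T$ and on $\kappa$. We do not claim that \eqref{eq:T} is the weakest one. It has the same form as the condition in \cite[Proposition 4]{BLM}, and the spectral norm step in \cite{GRC} already uses $T\gtrsim d_1+d_2$.

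\medskip\noindent\textit{The factor $n_i$.}
When $Y_t=E_t$, each entry of $T\D_1$ is a sum of $Td_2$ uncorrelated products of variance one. The entries of $\D_1$ therefore have size $\sqrt{d_2/T}$. This is why \eqref{eq:tune} has a factor $\sqrt{n_i}$ that is absent from \cite{GRC}.

\section{Discussion}\label{disc}

Two things shorten the proof. Lemma \ref{norms} bounds the noise and the change in penalty together, which removes the subspace and cone lemmas \cite[Lemmas 3.1 and 3.2]{GRC} and all later work with their pieces. Lemma \ref{cross} turns the curvature into ordinary covariance estimation, so one tail bound suffices for the whole theorem. Neither the Kronecker sum form of $\Sigma$ nor stationarity of the row and column sequences is used.

Several ingredients are known. The basic inequality and the treatment of $\ip{\Delta_{L_i}}{\Delta_{S_i}}$ by spikiness come from \cite{ANW}, and \cite{BLM} is the closest result for vector series. The inequality in Lemma \ref{norms} also follows from Mirsky's singular value inequality, in the manner of \cite{OMFH,RZhang}; the reflection argument avoids that result. Nuclear norm bounds obtained by choosing a subgradient appear in \cite{KLT}. Lemma \ref{conc} is a standard estimate, close to \cite[Proposition 2.4]{BM}, and noise bounds with the factor $n_i$ appear for the bilinear model in \cite{XSKM}. The trace ambiguity and the Frobenius norm of a Kronecker sum are treated in \cite{GZH}. Working one equation at a time is familiar from banded autoregressions \cite{GWY}. Our contribution is the reduction to crosses for this model, the short proof assembled from these pieces, and the corrected statement.

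\appendix
\section{Proofs of the theoretical results}

\subsection*{Proof of Lemma \ref{norms}}
It suffices to find $W_0$ and $W$ such that $W$ has dual norm $1$ and
\[
\ip{W_0}\Delta=\norm\Delta,\qquad\ip WX=\norm X,\qquad\norm{W-W_0}_F\le2\sqrt k .
\]
Indeed, then $\norm{X+\Delta}\ge\ip W{X+\Delta}=\norm X+\norm\Delta+\ip{W-W_0}\Delta$, and Cauchy--Schwarz finishes the proof.

For the $\ell_1$ norm, let $W_0$ be a $\pm1$ matrix of signs of $\Delta$. Obtain $W$ by flipping at most $k$ signs to match those of $X$.

For the nuclear norm, let $W_0$ be an orthogonal polar factor of $\Delta$, and let $X=\sum_{j\le r}\sigma_ju_jv_j^\top$, $r\le k$, be a singular value decomposition. For $j=1,\dots,r$, put $W_j=H_jW_{j-1}$, where $H_j$ is the reflection along $W_{j-1}v_j-u_j$ (the identity if this vector is zero). Then $W_jv_j=u_j$. The earlier identities $W_{j-1}v_l=u_l$, $l<j$, are preserved, because $u_l$ is orthogonal to both $W_{j-1}v_j$ and $u_j$. So $W=W_r$ is orthogonal and $\ip WX=\norm X_*$. Each step is a change of rank at most one. Thus $W-W_0$ has rank at most $k$ and spectral norm at most $2$. \qed

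\subsection*{Proof of Lemma \ref{cross}}
The $(j,k)$ entry of $UY+YV^\top$ is $\sum_lU_{jl}Y_{lk}+\sum_lV_{kl}Y_{jl}$. This is a linear form in the entries of $Y$ on the cross at $(j,k)$, and the two sums share only the variable $Y_{jk}$. Its coefficient vector $w_{jk}$ therefore satisfies
\[
\norm{w_{jk}}_2^2=\sum_lU_{jl}^2+\sum_lV_{kl}^2+2U_{jj}V_{kk}.
\]
The claim follows from $q(U,V)=T^{-1}\sum_{j,k}\norm{Z_{jk}w_{jk}}_2^2\ge\mu\sum_{j,k}\norm{w_{jk}}_2^2$. \qed

\subsection*{Proof of Lemma \ref{det}}
In a term indexed by $X$, let $\norm\cdot$ be the norm that penalizes $X$. Comparing \eqref{eq:obj} at the estimator and at the true parameter, and expanding the square, gives
\[
\tfrac12q(\Delta_1,\Delta_2)\le\sum_i\ip{\D_i}{\Delta_i}+\sum_X\lambda_X\bigl(\norm X-\norm{\hat X}\bigr).
\]
Since $\norm{\Delta_{L_i}}_\infty\le2\alpha_i/d_i$, Assumption \ref{a3} gives $\norm{\D_i}_{sp}\le\lambda_{L_i}$ and $\norm{\D_i-\gamma\Delta_{L_i}}_\infty\le\lambda_{S_i}$. We now use, in order, Assumption \ref{a1}, the last display, duality of norms, and Lemma \ref{norms} with Cauchy--Schwarz:
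\begin{align}
\frac\gamma2e^2
&\le\tfrac12q(\Delta_1,\Delta_2)-\gamma\sum_i\ip{\Delta_{L_i}}{\Delta_{S_i}}\nonumber\\
&\le\sum_i\bigl\{\ip{\D_i}{\Delta_{L_i}}+\ip{\D_i-\gamma\Delta_{L_i}}{\Delta_{S_i}}\bigr\}
+\sum_X\lambda_X\bigl(\norm X-\norm{\hat X}\bigr)\nonumber\\
&\le\sum_X\lambda_X\bigl(\norm{\Delta_X}+\norm X-\norm{X+\Delta_X}\bigr)\;\le\;2\Lambda e.\label{eq:chain}
\end{align}
Hence $e\le4\Lambda/\gamma$. \qed

\subsection*{Proof of Lemma \ref{conc}}
We may assume $M>0$. Put $H=Z^\top Z-\mathbb EZ^\top Z$ and fix a unit vector $v$. The eigenvalues $\mu_1,\dots,\mu_N$ of $\Cov(Zv)$ lie in $[0,M]$, and $v^\top Hv$ is distributed as $\sum_j\mu_j(g_j^2-1)$ with independent standard normal $g_j$. For $|a|\le1/4$ we have $\mathbb E\exp(a(g_j^2-1))=\exp(-a)/\sqrt{1-2a}\le\exp(2a^2)$. Chernoff's bound with parameter $\sqrt{x/N}/(4M)$ gives
\[
\mathbb P\bigl(|v^\top Hv|>20M\sqrt{Nx}\bigr)\le2\exp(-5x+x/8).
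\]
The unit sphere of $\mathbb R^m$ has a $1/4$-net of at most $9^m$ points, and $\norm H_{sp}\le2\max_v|v^\top Hv|$ over such a net for every symmetric $H$ \cite[Lemmas 5.2 and 5.4]{Ver}. Since $2\cdot9^m\le\exp(3x)$, a union bound completes the proof. \qed

\subsection*{Proof of Theorem \ref{main}}
Passing to a submatrix does not increase $\V$. Also $\V([Z,Z'])\le\V(Z)+\V(Z')$, by the triangle inequality for standard deviations and Cauchy--Schwarz. Hence $\V([\mathbf E_i,\mathbf Y_i])\le M_i$. Likewise $\V(Z_{jk})\le M_1+M_2$, because $Z_{jk}$ is a submatrix of $\mathbf Y_1$ placed beside a submatrix of $\mathbf Y_2$. Apply Lemma \ref{conc} to the following matrices.
\begin{center}
\begin{tabular}{lcccc}
\hline
$Z$ & how many & $N$ & $m$ & $x$\\
\hline
$[\mathbf E_i,\mathbf Y_i]$ & $1$ for each $i$ & $n_iT$ & $2d_i$ & $Kd_i$\\
a column of $\mathbf E_i$ beside one of $\mathbf Y_i$ & $d_i^2$ for each $i$ & $n_iT$ & $2$ & $K\log d_i$\\
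$Z_{jk}$, for part (ii) only & $d_1d_2$ & $T$ & $d_1+d_2-1$ & $K(d_1+d_2)$\\
\hline
\end{tabular}
\end{center}
In each line $m\le x\le N$; for the last line use \eqref{eq:T} and $\kappa\le M_1$. The total failure probability is at most
\[
\sum_i\bigl\{\exp(-Kd_i)+d_i^{2-K}\bigr\}+d_1d_2\exp(-K(d_1+d_2))\le5d^{2-K}\le d^{-b}.
\]
We work on the event that none of these bounds fails.

(i) The matrix $T\D_i=\mathbf E_i^\top\mathbf Y_i$ has mean zero, since $E_t$ is independent of $Y_{t-1}$. It is an off-diagonal block of $Z^\top Z$ in the first line, and each of its entries is an off-diagonal entry of $Z^\top Z$ in the second. Therefore
\begin{equation}\label{eq:noise}
\norm{\D_i}_{sp}\le40M_i\sqrt{Kn_id_i/T},\qquad
\norm{\D_i}_\infty\le40M_i\sqrt{Kn_i(\log d_i)/T}.
\end{equation}
So \eqref{eq:tune} satisfies Assumption \ref{a3}, and substituting it in Lemma \ref{det} gives \eqref{eq:bound}.

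(ii) We have $\mathbb EZ_{jk}^\top Z_{jk}/T\succeq\kappa I$. By the third line and \eqref{eq:T}, the matrix $Z_{jk}^\top Z_{jk}/T$ differs from its mean by at most $40(M_1+M_2)\sqrt{K(d_1+d_2)/T}\le\kappa/2$ in spectral norm. Lemma \ref{cross} now gives
\begin{equation}\label{eq:curv}
q(U,V)\ge\frac\kappa2\bigl(d_2\norm U_F^2+d_1\norm V_F^2\bigr)\qquad\text{whenever }\tr V=0 .
\end{equation}
On $\Theta_{\tr}$ we have $\tr\Delta_2=0$, so Assumption \ref{a1} holds for $\gamma\le\kappa d/2$. \qed

\subsection*{Proof of Corollary \ref{cor}}
We work on the same event, on which \eqref{eq:noise} and \eqref{eq:curv} hold.

(a) If $\max(d_1,d_2)\le d^2$, then $n_i/\gamma^2\le4/\kappa^2$ and \eqref{eq:bound} implies \eqref{eq:free}. Suppose instead that $d_2>d_1^2$; the other case is symmetric. Then $d_2\ge2d_1$, so \eqref{eq:curv} leaves a spare term $\kappa d_2\norm{\Delta_1}_F^2/8$ in the first line of \eqref{eq:chain}. This term absorbs the noise of the first block, since by \eqref{eq:noise}
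\[
\ip{\D_1}{\Delta_1}-\frac{\kappa d_2}8\norm{\Delta_1}_F^2
\le\frac{2\norm{\D_1}_F^2}{\kappa d_2}
\le\frac{2d_1\norm{\D_1}_{sp}^2}{\kappa d_2}
\le\frac{3200KM_1^2d_1^2}{\kappa T}=:\rho .
\]
The rest of \eqref{eq:chain} holds with $\D_1$ replaced by $0$, for which the first block needs only $\lambda_{S_1}\ge2\gamma\alpha_1/d_1$. Thus $\gamma e^2/2\le2\Lambda e+\rho$, and so $e^2\le16\Lambda^2/\gamma^2+4\rho/\gamma$. This implies \eqref{eq:free}, because $\gamma=\kappa d_1/2$, $n_2=d_1$, $R_1\ge1$, and $n_1$ has been replaced by $1$ in $\Lambda$.

(b) Choose $c$ with $\tr(L_2+S_2-cI)=\tr(\hat L_2+\hat S_2)$. The shifted parameter satisfies \eqref{eq:model} with the same errors $E_t$. It lies in $\Theta_{\rm box}$, its sparse parts have at most $s_i$ non-zero entries, and relative to it $\tr\Delta_2=0$. Neither \eqref{eq:noise} nor \eqref{eq:curv} involves $c$, and the remaining steps are deterministic. They therefore apply to the shifted parameter unchanged. \qed

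\end{document}
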